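\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{propA}{Proposition A.1}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathcal E}
\newcommand{\dual}[1]{\langle #1\rangle}
\newcommand{\tol}{\mathrm{tol}}

\title{A Short Convergence Proof for\\ Adaptive Accelerated Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of the convergence theorem for A$^2$GD, the adaptive accelerated gradient method of Xu and Chen. Squaring one update and pairing the other with the gradient shows that the Lyapunov function minus the accumulated perturbation contracts at every step. The $\mathcal O(1/k^2)$ rate and the accelerated linear rate both follow by counting the steps needed to halve this quantity. No differential equation or outside homotopy theorem is used. Conditions that the original statement omits, but its proof needs, are made explicit.
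\end{abstract}

\section{Introduction}

We consider the problem
\begin{equation}\label{eq:problem}
\min_{x\in\mathbb R^d} f(x)
\end{equation}
for an $L$-smooth function with convexity constant $\mu\ge0$ and a minimizer $x^*$. The method A$^2$GD of \citet{XC} solves \eqref{eq:problem} using running estimates $L_k$ and $\mu_k$ of the two constants. Their main result, Theorem~3.2, gives the rate $\mathcal O(1/k^2)$ for $\mu=0$ and the complexity $\mathcal O(\sqrt{L/\mu}\,\ln(1/\tol))$ for $\mu>0$. A proof has to handle two features of the method:
\begin{itemize}[leftmargin=12pt]
\item \textbf{Non-monotone energy.} The line search controls only a weighted sum $p_k$ of past errors, so a single step may increase the Lyapunov function.
\item \textbf{A moving floor.} The estimate $\mu_k$ is kept above a number $\varepsilon$ that is halved from stage to stage.
\end{itemize}
Earlier work treats them with the following tools.

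\paragraph{Flow-based identities}
The method discretizes the Hessian-driven flow of \citet{CL}. The original proof derives an energy identity for that flow, compares the scheme with implicit Euler, and completes squares in the two defect terms. The mirror descent sequel \citep{XCmirror} takes the same route.

\paragraph{Accumulated perturbations}
\citet{XC} sum the one-step errors with a stability lemma from \citet{Gautschi}. The test $p_k\le0$ and the resulting product bound on the energy are theirs; see also \citet[Theorem~4.2]{XCmirror}. Our shifted energy is a one-step form of that idea.

\paragraph{Homotopy}
For fixed $\varepsilon$, the original proof shows linear convergence up to an error of order $\varepsilon$, assuming a positive lower bound on $L_k$. It then refers the convex case to a homotopy theorem of \citet{CLW}. Halving a parameter over stages of geometrically growing length also underlies the reductions of \citet{AH}.

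\paragraph{Direct potential arguments}
Expanding the squared distance from an auxiliary sequence to $x^*$ is a standard step for non-adaptive methods \citep{BT,BG}, and we borrow it. The recent analyses of \citet{ZY} and \citet{SCAA} concern other adaptive algorithms. We know of no second proof for A$^2$GD.

\begin{center}\textsc{Contribution}\end{center}
\begin{itemize}[leftmargin=12pt]
\item We show by adding two relations that the shifted energy $\E_k-p_{k-1}$ contracts (Lemma~\ref{lem:main}). This replaces the flow identity, the comparison with implicit Euler and the summation lemma.
\item We obtain both rates from the inequality $\prod(1+\alpha_k)\ge1+\sum\alpha_k$ (Theorem~\ref{thm:main}). This replaces the fixed-$\varepsilon$ lemma and the homotopy theorem. The constants are explicit, and no lower bound on $L_k$ is needed. The whole proof is in Section~\ref{sec:main}.
\end{itemize}

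\paragraph{Limitations and Extensions}
The convex case of the printed theorem is false for some inputs. We prove it under three conditions, (H1)--(H3) below. The first is forced by the claimed inequality, and the original proof relies tacitly on the other two (Remark~\ref{rem:H}). We do not settle whether the printed formulas for $L_k$ and $\mu_k$ would give the rate without those two. The strongly convex case needs none of the three. It uses the bound $\mu_k\ge\mu$ that \citet{XC} prescribe in their text (Remark~\ref{rem:floor}).

Like the original, our theorem counts accepted steps and concerns the iterates that the method produces. The printed line search can stall (Section~\ref{sec:examples}). Appendix~A extends the proof to a relaxed test that can always be met, and Appendix~B extends it to composite problems.

\paragraph{Background on convex functions}
Write $D_f(y,x)=f(y)-f(x)-\dual{\nabla f(x),y-x}$. We use
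\begin{equation}\label{eq:basic}
D_f(y,x)\ge\frac\mu2\|y-x\|^2,\qquad
D_f(y,x)\ge\frac1{2L}\|\nabla f(y)-\nabla f(x)\|^2
\qquad(x,y\in\mathbb R^d).
\end{equation}
The first inequality defines $\mu$-strong convexity. The second holds for every convex function with $L$-Lipschitz gradient \citep[Theorem~2.1.5]{Nesterov}. Throughout, $g_k=\nabla f(x_k)$.

\section{Adaptive Gradient Descent Method}

The idea is easiest to see without momentum; nothing in this section is needed later. Let $\mu>0$, $x_{k+1}=x_k-g_k/L_k$ and $E_k=f(x_k)-f(x^*)$. Pairing the update with $g_{k+1}$ gives
\[
E_{k+1}-E_k=-\frac1{L_k}\dual{g_{k+1},g_k}-D_f(x_k,x_{k+1}).
\]
Strong convexity gives $(\mu/L_k)E_{k+1}\le\|g_{k+1}\|^2/(2L_k)$. The sum of the two is
\[
\Bigl(1+\frac\mu{L_k}\Bigr)E_{k+1}-E_k\le
\frac{\|g_{k+1}-g_k\|^2-\|g_k\|^2}{2L_k}-D_f(x_k,x_{k+1})=:b_k .
\]
The accumulated perturbation solves the same recursion with equality: $(1+\mu/L_k)p_k-p_{k-1}=b_k$. Hence $E_k-p_{k-1}$ contracts at every step, and it dominates $E_k$ whenever $p_{k-1}\le0$. In the accelerated method, the term $\|g_{k+1}\|^2/(2L_k)$ will come from squaring the second update.

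\section{Adaptive Accelerated Gradient Descent Method}\label{sec:main}

With $\alpha_k=\sqrt{\mu_k/L_k}$, one step of A$^2$GD is
\begin{align}
x_{k+1}-x_k&=\alpha_k(y_k-x_{k+1})-\frac1{L_k}g_k,\label{eq:x}\\
y_{k+1}-y_k&=\alpha_k(x_{k+1}-y_{k+1})-\frac{\alpha_k}{\mu_k}g_{k+1}.\label{eq:y}
\end{align}
As in \citet{XC}, the input $R$ is assumed to satisfy $\|x_k-x^*\|\le R$ for all $k$. With $R_k^2=(1-\mu/\mu_k)R^2$, the perturbations are
\begin{align*}
b_k^{(1)}&=\frac1{2L_k}\|g_{k+1}-g_k\|^2-D_f(x_k,x_{k+1}),\\
b_k^{(2)}&=-\frac1{2L_k}\|g_k\|^2+\frac{\alpha_k\mu_k}2
\Bigl(R_k^2-(1+\alpha_k)\|x_{k+1}-y_{k+1}\|^2\Bigr),\\
(1+\alpha_k)p_k&=p_{k-1}+b_k,\qquad b_k=b_k^{(1)}+b_k^{(2)},\qquad p_{-1}=0.
\end{align*}
The Lyapunov function is
\[
\E_k=f(x_k)-f(x^*)+\frac{\mu_k}2\|y_k-x^*\|^2,
\]
evaluated with the value that $\mu_k$ has before the line search of step $k$. We assume $\E_0>0$.

\begin{lemma}\label{lem:main}
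If the estimates $\mu_k$ never increase and $\mu_k\ge\mu$, then
\[
(1+\alpha_k)(\E_{k+1}-p_k)\le\E_k-p_{k-1}.
\]
\end{lemma}

\begin{proof}
Translate so that $x^*=0$ and $f(x^*)=0$. Drop the index $k$ from $x,y,g,\alpha$, and write $+$ for $k+1$.

Update \eqref{eq:y} reads $(1+\alpha)y_+-\alpha x_+=y-(\alpha/\mu_k)g_+$. The squared norm of its left side is $(1+\alpha)\|y_+\|^2-\alpha\|x_+\|^2+\alpha(1+\alpha)\|x_+-y_+\|^2$. Square both sides, multiply by $\mu_k/2$, and use $\alpha^2/\mu_k=1/L_k$:
\begin{equation}\label{eq:square}
\frac{\mu_k}2\Bigl((1+\alpha)\|y_+\|^2-\|y\|^2\Bigr)
=-\alpha\dual{g_+,y}+\frac{\|g_+\|^2}{2L_k}
+\frac{\alpha\mu_k}2\Bigl(\|x_+\|^2-(1+\alpha)\|x_+-y_+\|^2\Bigr).
\end{equation}
Next pair \eqref{eq:x} with $g_+$ and insert
\begin{equation}\label{eq:convex}
\dual{g_+,x_+-x}=f(x_+)-f(x)+D_f(x,x_+),\qquad
\dual{g_+,x_+}\ge f(x_+)+\frac\mu2\|x_+\|^2 .
\end{equation}
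This gives
\begin{equation}\label{eq:pair}
(1+\alpha)f(x_+)-f(x)\le\alpha\dual{g_+,y}-\frac{\dual{g_+,g}}{L_k}
-D_f(x,x_+)-\frac{\alpha\mu}2\|x_+\|^2 .
\end{equation}
Add \eqref{eq:square} and \eqref{eq:pair}. The left side is at least $(1+\alpha)\E_{k+1}-\E_k$, because the estimates $\mu_k$ never increase. On the right $\alpha\dual{g_+,y}$ cancels, while
\[
\|g_+\|^2-2\dual{g_+,g}=\|g_+-g\|^2-\|g\|^2,\qquad
(\mu_k-\mu)\|x_+\|^2\le\mu_kR_k^2 .
\]
So the right side is at most $b_k=(1+\alpha)p_k-p_{k-1}$.
\end{proof}

We now recall how the parameters are chosen. Let $\ell_k=\|g_{k+1}-g_k\|^2/(2D_f(x_k,x_{k+1}))$, with $0/0$ read as any number in $(0,L]$. By \eqref{eq:basic}, $\ell_k\le L$. A trial step with $p_k>0$ is repeated, after setting $L_k\gets3\ell_k$ if $b_k^{(1)}>0$ and lowering $\mu_k$ towards its floor if $b_k^{(2)}>0$. An accepted step passes on $L_{k+1}=\ell_k$ and some $\mu_{k+1}\le\mu_k$. We use only three properties of the accepted steps:
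\begin{enumerate}[label=(P\arabic*),leftmargin=34pt,itemsep=0pt]
\item $L_k\le3L$ for $k\ge1$;
\item $\mu_k$ never increases, and $\mu_k\ge\max\{\varepsilon,\mu\}$;
\item $p_k\le0$.
\end{enumerate}

Put $\varepsilon_s=2^{-s}\varepsilon_0$ and $\tau_s=(R^2+1)\varepsilon_s$. Stage $s$ consists of the steps $k_s\le k<k_{s+1}$ and uses $\varepsilon=\varepsilon_s$. Here $k_0=0$, and $k_{s+1}$ is the first $k>k_s$ with
\[
\E_k/\E_0\le\tau_{s+1}\quad\text{(energy test)}
\qquad\text{or}\qquad
k-k_s>m_s\quad\text{(counter)}.
\]
The integers $m_s$ satisfy $m_0\ge1$ and $m_{s+1}=\lfloor\sqrt2\,m_s\rfloor+1$, so $m_s\ge2^{s/2}m_0$. In the convex case we assume:
\begin{enumerate}[label=(H\arabic*),leftmargin=34pt,itemsep=0pt]
\item $(R^2+1)\varepsilon_0\ge1$;
\item $m_0\ge\sqrt{3L/\varepsilon_0}$;
\item each stage accumulates its own perturbation, that is, $p_{k_s-1}$ is reset to $0$.
\end{enumerate}

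\begin{theorem}[{cf.\ \citealp[Theorem~3.2]{XC}}]\label{thm:main}
Consider a run of A$^2$GD, or any run of \eqref{eq:x}--\eqref{eq:y} that satisfies {\rm(P1)--(P3)}, with $\|x_k-x^*\|\le R$ for all $k$.
\begin{enumerate}[leftmargin=20pt]
\item Let $\mu=0$ and assume {\rm(H1)--(H3)}. Then for every $s$,
\[
\frac{\E_{k_s}}{\E_0}\le\tau_s\le\frac{R^2+1}{\bigl(Ck_s+\varepsilon_0^{-1/2}\bigr)^2},
\qquad C=\frac{\sqrt2-1}{\sqrt{3L}+2\sqrt{\varepsilon_0}} .
\]
For $\tol<1$, at most $C^{-1}\sqrt{2(R^2+1)/\tol}$ steps give $\E_{k_s}/\E_0\le\tol$.
\item Let $\mu>0$. For any $\varepsilon_0$ and $m_0$, with or without resets of $p$, the bound $\E_{k_s}/\E_0\le(R^2+1)2^{-s}\varepsilon_0\le\tol$ is reached with $k_s=\mathcal O\bigl(\sqrt{L/\mu}\,\ln(1/\tol)\bigr)$ as $\tol\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $N(\gamma)=\lceil\sqrt{3L/\gamma}\,\rceil+1$; the extra step allows for an arbitrary $L_0$. Over any $N(\gamma)$ consecutive steps with $\mu_k\ge\gamma$, (P1) gives $\prod(1+\alpha_k)\ge1+\sum\alpha_k\ge2$. By Lemma~\ref{lem:main}, these steps halve $\E_k-p_{k-1}$. By (P3), this quantity dominates $\E_k$, and a reset can only lower it. Therefore
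\begin{equation}\label{eq:halve}
\E_{j+iN(\gamma)}\le2^{-i}\E_j
\qquad\text{if $p_{j-1}=0$ and $\mu_k\ge\gamma$ for $j\le k<j+iN(\gamma)$.}
\end{equation}

\emph{Part 1.} We show $\E_{k_s}\le\tau_s\E_0$ by induction. The case $s=0$ is (H1). By (H2), $m_s+1\ge N(\varepsilon_s)$, so the counter cannot end stage $s$ in fewer than $N(\varepsilon_s)$ steps. If the stage lasts that long, (H3) and \eqref{eq:halve} bring the energy down to $\E_{k_s}/2\le\tau_{s+1}\E_0$. So the stage ends within $N(\varepsilon_s)$ steps with the energy test satisfied, which completes the induction. Moreover,
\[
k_s\le\sum_{j<s}N(\varepsilon_j)
\le\bigl(\sqrt{3L}+2\sqrt{\varepsilon_0}\bigr)\sum_{j<s}\varepsilon_j^{-1/2}
=\frac{\varepsilon_s^{-1/2}-\varepsilon_0^{-1/2}}{C},
\]
which is the stated bound on $\tau_s$. The first $s$ with $\tau_s\le\tol$ has $\tau_s>\tol/2$, and the step count follows.

\emph{Part 2.} Let $N=N(\mu)\le4\sqrt{L/\mu}$, and fix an integer $c\ge0$ with $2^{-c}\le\tau_0$. Taking $j=0$ in \eqref{eq:halve} gives $\E_{(s+c)N}\le\tau_s\E_0$. By induction on $s$, the energy test then ends stage $s-1$ at index $(s+c)N$ unless it has ended earlier. Thus $k_s\le(s+c)N$. For all large $s$ this is less than $2^{(s-1)/2}\le m_{s-1}$, so the counter did not end the stage, and $\E_{k_s}\le\tau_s\E_0$. Take $s=\lceil\log_2(\tau_0/\tol)\rceil$.
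\end{proof}

\begin{remark}\label{rem:H}
Condition (H1) is exactly the claimed inequality at $s=0$. Condition (H3) enters the original proof in its fixed-$\varepsilon$ lemma \citep[Appendix~B]{XC}. That lemma starts at the first iterate of a stage and discards the perturbation accumulated from there as nonpositive. Condition (H2) makes a stage long enough to halve the energy, as the homotopy argument requires. Section~\ref{sec:examples} shows that the properties used in the original proof do not imply the rate for arbitrary $m_0$.
\end{remark}

\begin{remark}\label{rem:floor}
\citet{XC} describe $\mu$ as an enforced lower bound for $\mu_k$, although their displayed update clips only at $\varepsilon$. Property (P2) follows the description. For $\mu_k<\mu$, the estimate $(\mu_k-\mu)\|x_{k+1}-x^*\|^2\le\mu_kR_k^2$ behind the test would be reversed. If one knows only $\mu_k\ge\mu/2$, as their proof asserts, replace $R_k^2$ by its positive part. Lemma~\ref{lem:main} then still holds, and Part~2 follows with $N=N(\mu/2)$.
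\end{remark}

\begin{remark}
The energy test involves $x^*$. The experiments of \citet{XC} use a gradient ratio in its place, which neither proof covers. A computable substitute is $\lambda_k=\prod_{i<k}(1+\alpha_i)^{-1}$. It bounds $\E_k/\E_0$ by Lemma~\ref{lem:main} and (P3), and it halves within $N(\varepsilon_s)$ steps of stage $s$. With the test $\lambda_k\le\tau_{s+1}$, the same induction gives $\lambda_{k_s}\le\tau_s$. Part~1 then holds without (H3), and also without (H2) if the counter is switched off.
\end{remark}

\section{Examples}\label{sec:examples}

Two examples explain the form of Theorem~\ref{thm:main}. They play no part in its proof.

\paragraph{A stalled line search}
Let $f(x)=x^2/2$ for $|x|\le1$ and $f(x)=|x|-1/2$ otherwise, so that $\mu=0$. Take $x_0=y_0=L_0=\mu_0=\varepsilon_0=1$ and $R=2$. The first trial gives $x_1=y_1=1/2$, $b_0^{(1)}=0$ and $b_0^{(2)}=3/2$, so it is rejected. But $L_0$ is not changed and $\mu_0$ is already at its floor. The printed algorithm repeats this trial forever.

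\paragraph{Stages that are too short}
Weak damping is known to slow accelerated methods \citep{ACR}, and a small $m_0$ has this effect. Let $f$ be the radial function on $\mathbb R^2$ with $f(0)=0$ and $\nabla f(x)=w(x)x$, where $w(x)=\min\{\|x\|^4,1\}$. It is convex and $5$-smooth. It equals $\|x\|^6/6$ on the unit disk and $\|x\|^2/2-1/3$ outside. Take
\[
x_0=(1,0),\quad y_0=(0,1),\quad R=100,\quad
\varepsilon_0=\frac1{R^2+1},\quad m_0=1,
\]
and use $L_k=5$ and $\mu_k=\varepsilon$ in place of the adaptive formulas, without resets. Then (P1), (P2) and (H1) hold. We check (P3) and the radius, and then show that $\E_{k_s}\ne\mathcal O(k_s^{-2})$.

Since $m_{s+1}+3\le\sqrt2(m_s+3)$, stage $s$ has at most $4\cdot2^{s/2}$ steps. Over that stage $\sum\alpha_k\le\delta:=0.02$, and $b_k\le-\|g_k\|^2/10+2^{-s-1}\alpha_k$. With $A_k=\prod_{i<k}(1+\alpha_i)$,
\[
A_{k+1}p_k=\sum_{i\le k}A_ib_i\le-\frac1{10}+\delta\sum_{s\ge0}(e^\delta/2)^{s+1}<0,
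\]
which is (P3). If $\E_k\le\E_0<1$, then $\|x_k\|\le2$ and $\alpha_k\|y_k\|\le1$, so $\|x_{k+1}\|\le3\le R$. Lemma~\ref{lem:main} thus applies inductively and gives $\E_{k+1}\le\E_0$.

Suppose $\E_{k_s}=\mathcal O(k_s^{-2})$. At $k_s$ either the energy test holds or $k_s\ge2^{(s-1)/2}$, so $\E_{k_s}=\mathcal O(2^{-s})$. The inequality $(1+\alpha_k)\E_{k+1}\le\E_k+2^{-s-1}\alpha_k$ extends this bound to all of stage $s$. There $\|x_k\|=\mathcal O(2^{-s/6})$ and $\|y_k\|=\mathcal O(1)$. Hence $\sum_kw(x_k)<\infty$ and $\det(x_{k_s},y_{k_s})=\mathcal O(2^{-s/6})$. On the other hand, \eqref{eq:x}--\eqref{eq:y} give
\[
\det(x_{k+1},y_{k+1})=\frac{1-w(x_k)/5}{(1+\alpha_k)^2}\det(x_k,y_k).
\]
So $\det(x_{k_s},y_{k_s})$ is at least a positive constant times $e^{-2\delta s}$. This is a contradiction, because $2\delta<(\ln2)/6$.

With resets, the same iterates pass the relaxed test of Appendix~A, so that version also needs a condition on $m_0$.

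\section*{Appendix A: A Relaxed Line Search}

Assume (H3) and replace (P3) by
\begin{equation}\label{eq:relaxed}
p_k\le\eta,\qquad \eta:=\tfrac12\max\{\varepsilon-\mu,0\}\,R^2 .
\end{equation}
This test can always be met. At the floor $\mu_k=\max\{\varepsilon,\mu\}$ we have $b_k^{(2)}\le\alpha_k\eta$. Since $p_{k-1}\le\eta$, a rejection then forces $b_k^{(1)}>0$. In that case $L_k<\ell_k\le L$, and the update more than triples $L_k$. So the search terminates if it moves $\mu_k$ to the floor after a fixed number of rejections.

For $\mu=0$, test \eqref{eq:relaxed} also covers the fixed-$\varepsilon$ lemma of \citet{XC}, which puts $\varepsilon$ in place of $\mu$. Doing so in $R_k^2$ lowers each $b_k$ by $\alpha_k\eta$, and hence lowers $p_k$ by at most $\eta$.

\begin{propA}
Assume {\rm(P1)}, {\rm(P2)}, \eqref{eq:relaxed}, {\rm(H3)} and $\|x_k-x^*\|\le R$ for all $k$. If $\mu>0$, the conclusion of Part~2 of Theorem~\ref{thm:main} holds. If $\mu=0$, assume also {\rm(H1)} and $m_0\ge J(\sqrt{3L/\varepsilon_0}+2)$, where $J=\lceil\log_2(2R^2+2)\rceil$. Then
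\[
\frac{\E_{k_s}}{\max\{\E_0,1\}}\le\tau_s\le
\frac{R^2+1}{\bigl(Ck_s+\varepsilon_0^{-1/2}\bigr)^2},
\qquad C=\frac{\sqrt2-1}{(m_0+3)\sqrt{\varepsilon_0}} .
\]
\end{propA}

\begin{proof}
Let $\mu>0$, and let $t$ be the first stage with $\varepsilon_t\le\mu$. From then on \eqref{eq:relaxed} is (P3). Choose an integer $c\ge0$ with $2^{-c}\E_{k_t}\le\tau_t\E_0$. The proof of Part~2, with $j=k_t$, gives $k_s\le k_t+(s-t+c)N(\mu)$ for $s\ge t$, and it concludes as before.

Let $\mu=0$ and $M=\max\{\E_0,1\}$. We show $\E_{k_s}\le\tau_sM$ by induction, starting from (H1). If the energy test ends stage $s$, there is nothing to prove. Otherwise the stage has at least $JN(\varepsilon_s)$ steps. Lemma~\ref{lem:main} does not depend on the sign of $p_k$, so
\[
\E_{k_{s+1}}\le2^{-J}\tau_sM+\eta
\le\tfrac12\varepsilon_sM+\tfrac12\varepsilon_sR^2\le\tau_{s+1}M .
\]
Finally, $m_j+3\le2^{j/2}(m_0+3)$ gives $k_s\le\sum_{j<s}(m_j+1)\le(\varepsilon_s^{-1/2}-\varepsilon_0^{-1/2})/C$.
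\end{proof}

\section*{Appendix B: Composite Convex Optimization}

Let $f=h+\psi$ have convexity constant $\mu\in[0,L]$, where $h$ is convex and $L$-smooth and $\psi$ is proper, closed and convex. The proximal step of \citet[Appendix~C]{XC} produces $q_{k+1}\in\partial\psi(x_{k+1})$ such that \eqref{eq:x}--\eqref{eq:y} hold with $g_k$ and $g_{k+1}$ replaced by
\[
g=\nabla h(x_k)+q_{k+1},\qquad g_+=\nabla h(x_{k+1})+q_{k+1}.
\]
Define $b_k$ and $\ell_k$ with these vectors and with $D_h$ in place of $D_f$. Since $g_+-g=\nabla h(x_{k+1})-\nabla h(x_k)$, we still have $\ell_k\le L$.

The proof of Lemma~\ref{lem:main} uses the objective only through \eqref{eq:convex}. The first relation there becomes $\dual{g_+,x_+-x}\ge f(x_+)-f(x)+D_h(x,x_+)$ by the subgradient inequality for $\psi$, and this suffices. The second holds because $g_+\in\partial f(x_+)$. Using $R^2$ in place of $R_k^2$, as the composite algorithm does, only increases $b_k$. So Lemma~\ref{lem:main} holds, and Theorem~\ref{thm:main} follows word for word for composite runs that start in the domain of $\psi$ and satisfy its hypotheses.

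\end{document}
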